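# The Exact Rate of Single-Loop Descent-Ascent for Min-Max Multi-objective Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

MORBiT is a single-loop method for minimizing the largest of $n$ bilevel objectives. It was introduced with a claimed rate of $\widetilde O(n^{1/2}K^{-2/5})$ after $K$ iterations. We determine, up to constant factors, its worst-case rate under the best constant learning rates. For $n\ge2$ and noise level $\sigma\le1$, this rate is
$$\min\Big\{1,\ (n/K)^{2/5}+(n^2\sigma^2/K)^{2/7}\Big\}.$$
The claimed rate is therefore unattainable under every tuning, and with the published tuning the worst-case error does not tend to zero. The lower bound comes from a scalar instance on which the iterates form an exact travelling wave. The weights keep the shared variable moving, and the lagging lower-level variables misreport which objective is worst. A second lower-level iterate cancels this lag and raises the exponent from $2/7$ to exactly $1/3$. No change to the lower-level update can raise it further.

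## 1 Introduction

The subject of this paper is the min-max multi-objective bilevel problem
$$\min_{x\in\mathcal X}\ \max_{i\in[n]}\ \ell_i(x),\qquad \ell_i(x)=f_i(x,y_i^\star(x)),\qquad y_i^\star(x)=\arg\min_{y_i}g_i(x,y_i).\tag{1}$$
The upper-level (UL) functions $f_i$ are smooth, and the lower-level (LL) functions $g_i$ are strongly convex in $y_i$. Gu, Lu, Ram and Weng (2023) proposed (1) as a model of robust representation learning and hyperparameter optimization. Their algorithm, MORBiT, maintains weights $\lambda$ on the objectives and takes one stochastic gradient step in each of $y$, $x$ and $\lambda$ per iteration.

Their main theorem states that the errors in all three variables are $\widetilde O(n^{1/2}K^{-2/5})$. They also raise the prospect of reaching $K^{-1/2}$ through a more elaborate LL update. Chen, Xiao and Balasubramanian (2023) later identified gaps in the proof. This left open whether the theorem is true and what the algorithm can achieve. We settle both questions for constant learning rates.

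- **(Exact rate)** With unit noise and $n\ge2$, the best achievable rate is $\Theta(n^{4/7}K^{-2/7})$. With $n=1$ it is $\Theta(K^{-1/2})$, even under UL constraints. A second objective therefore changes the exponent of $K$.
- **(Failure of convergence)** With the published learning rates, the worst-case stationarity error stays above a constant. If the worst objective is selected after the output is drawn, then no learning rates give convergence.
- **(Limit of LL improvements)** A single-loop extrapolated variant has rate $\Theta(n^{2/3}K^{-1/3})$. Even exact LL solutions cannot improve the exponent $1/3$.

**Paper Outline.** Section 2 reviews earlier work, and Section 3 states the results. Section 4 constructs the main hard instance, and Section 5 discusses scope. The appendices prove the upper bounds and complete the lower bounds.

## 2 Problem and Related Work

Problem (1) combines two features whose costs are known separately. Table 1 shows that, for plain descent-ascent, the combination is slower than either.

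*Table 1: Rates with unit noise. The last column records whether the cited work proves that no retuning improves the rate.*

| Method | Bilevel | Min-max | Rate | Tight over tunings |
|---|---|---|---|---|
| TTSA (Hong et al., 2020) | ✓ | ✗ | $K^{-2/5}$ | ✗ |
| Qian et al. (2019), Collins et al. (2020) | ✗ | ✓ | $K^{-1/3}$ for fixed $n$ | ✗ |
| MORBiT, as claimed | ✓ | ✓ | $n^{1/2}K^{-2/5}$ | ✗ |
| MORBiT, $n=1$ (this paper) | ✓ | ✗ | $K^{-1/2}$ | ✓ |
| MORBiT, $n\ge2$ (this paper) | ✓ | ✓ | $n^{4/7}K^{-2/7}$ | ✓ |
| Extrapolated variant (this paper) | ✓ | ✓ | $n^{2/3}K^{-1/3}$ | ✓ |

**Single-Objective Bilevel Optimization.** For $n=1$, MORBiT is TTSA. Chen, Sun and Yin (2021) proved the rate $K^{-1/2}$ for these updates without constraints. STABLE (Chen et al., 2022) and MA-SOBA (Chen et al., 2023) obtain it under constraints by modifying the updates. Our analysis shows that no modification is needed.

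**Min-max Robust Optimization.** Qian et al. (2019) and Collins et al. (2020) analyze single-level problems using the same criteria for $x$ and $\lambda$ as Gu et al. Our upper bound follows their combination of a descent inequality with a regret bound. Wu, Gu and Yang (2026) prove oracle lower bounds for general nonconvex-concave problems under a different stationarity criterion. Ha (2026) proves lower bounds for stochastic descent-ascent under a Polyak–Łojasiewicz condition. Neither setting has an LL problem.

**Closely related and concurrent work.** Chen et al. (2023) observed that the proof of Gu et al. interchanges maxima and expectations. They then analyzed a different algorithm for a version of (1) that is regularized in $\lambda$. To our knowledge, neither a counterexample nor a corrected rate for MORBiT has appeared.

Several of our ingredients have precedents. Descent-ascent is known to move away from equilibria of bilinear games (Bailey and Piliouras, 2018). Drori and Shamir (2020) fit an objective to given learning rates so that its gradient is constant along the iterates. Lamouri, Baudry and Gast (2026) give tight bounds on the bias of two-timescale iterations near an equilibrium, whereas our bias comes from motion that never stops. Richardson extrapolation is used to remove stationary bias by Dieuleveut, Durmus and Bach (2020) and Kwon et al. (2024). Sarkar and Aggarwal (2026) cancel first-order tracking error in nonexpansive iterations with a preconditioned residual.

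## 3 Algorithm and Analysis

### 3.1 MORBiT and an Extrapolated Variant

Let $\Delta_n$ be the probability simplex, and define
$$F(x,\lambda)=\sum_i\lambda_i\ell_i(x),\qquad \overline\nabla f_i=\nabla_xf_i-\nabla^2_{xy}g_i\,[\nabla^2_{yy}g_i]^{-1}\nabla_yf_i .$$
Starting from uniform weights $\lambda^1$, MORBiT performs the following updates for $k=1,\dots,K$:
$$y_i^{k+1}=y_i^k-\beta h_i^k,\qquad x^{k+1}=\mathrm{proj}_{\mathcal X}(x^k-\alpha h_x^k),\qquad \lambda^{k+1}=\mathrm{proj}_{\Delta_n}(\lambda^k+\gamma h_\lambda^k).$$
Here $h_i^k$, $h_x^k$ and $h_{\lambda,i}^k$ are estimates of, respectively,
$$\nabla_yg_i(x^k,y_i^k),\qquad \sum_i\lambda_i^k\overline\nabla f_i(x^k,y_i^{k+1}),\qquad f_i(x^k,y_i^{k+1}).$$
The output is $(\bar x,\bar y,\bar\lambda)=(x^\tau,y^{\tau-1},\lambda^\tau)$, with $\tau$ uniform on $[K]$. Throughout, an iterate with index below $1$ equals the initial iterate.

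The **extrapolated variant** also runs an LL sequence $z_i^k$, with $z_i^1=y_i^1$ and learning rate $2\beta$. It forms $h^k_{\lambda,i}$ from two value queries, as an estimate of
$$2f_i(x^k,z_i^k)-f_i(x^k,y_i^k).$$
Everything else is unchanged. The lag of an LL sequence is inversely proportional to its learning rate, so this combination cancels it to first order.

### 3.2 Analysis

**Assumptions.** An *instance* consists of the functions, the domain, the initial point and the oracles. We use the regularity conditions of Gu et al., with a common constant $L$ and a noise level $\sigma\in[0,1]$. They are listed in Appendix A.1. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $L$ and the proximal parameter $\rho$.

**Optimality and Stationarity of Solutions.** Define
$$\hat x(x,\lambda)=\arg\min_{x'\in\mathcal X}\Big\{F(x',\lambda)+\frac\rho2\|x'-x\|^2\Big\}.$$
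The three errors of Gu et al. are
$$P=\mathbb E\|\hat x(\bar x,\bar\lambda)-\bar x\|^2,\qquad Y=\mathbb E\max_i\|\bar y_i-y_i^\star(\bar x)\|^2,\qquad D=\max_i\mathbb E\,\ell_i(\bar x)-\mathbb EF(\bar x,\bar\lambda).$$
They leave the weight in $\hat x$ implicit, and the remark after their Theorem 1 identifies it as $\bar\lambda$. We also consider
$$D^+=\mathbb E\big[\max_i\ell_i(\bar x)-F(\bar x,\bar\lambda)\big]\ge D.$$
The distinction matters for robustness. Take $\ell_1=x$ and $\ell_2=-x$ on $[-1,1]$, with uniform weights and $\bar x$ a random sign. Then $P=D=0$, although $\bar x$ always maximizes the worst loss.

**Theoretical Convergence Rate.** Allowing the learning rates to depend on $n$, $K$ and $\sigma$, put
$$\mathcal R=\inf_{\alpha,\beta,\gamma>0}\ \sup_{\text{instances}}\ \max\{P,Y,D\}.$$

**Theorem 1 (Exact rate).** *For all $K\ge1$, $\sigma\in[0,1]$ and $n\ge2$, MORBiT satisfies*
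$$\mathcal R\asymp\min\Big\{1,\ (n/K)^{2/5}+(n^2\sigma^2/K)^{2/7}\Big\}.$$
*If $Y$ is omitted from the criterion, the lower bound still holds with $n\sigma^2$ in place of $n^2\sigma^2$. For $n=1$, we have $\mathcal R\asymp 1/K+\sigma/\sqrt K$.*

For fixed $n\ge2$ and $\sigma=1$, the rate is attained with $\beta\asymp K^{-2/7}$, $\alpha\asymp K^{-3/7}$ and $\gamma\asymp K^{-5/7}$.

**Theorem 2 (Failure of convergence).** *Let $n\ge2$. The following hold for MORBiT on noise-free instances.*

*(a) With the published tuning $\alpha\asymp K^{-3/5}$, $\beta\asymp K^{-2/5}$, $\gamma\asymp n^{-1/2}K^{-3/5}$, for every sufficiently large $K$ some instance has $P\ge c$.*

*(b) For every $K$ and all $\alpha,\beta,\gamma>0$, some instance has $\max\{P,D^+\}\ge c$.*

**Theorem 3 (Limit of LL improvements).** *For $n\ge2$, the extrapolated variant satisfies*
$$\mathcal R\asymp\min\Big\{1,\ (n/K)^{1/2}+(n^2\sigma^2/K)^{1/3}\Big\}.$$
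*If the LL update of MORBiT is replaced by any rule, including exact minimization, then for all $\alpha,\gamma>0$ some instance has*
$$\max\{P,D\}\gtrsim\min\Big\{1,\ (n/K)^{1/2}+(n\sigma^2/K)^{1/3}\Big\}.$$

**Comparison with Related Work.** Theorem 2(a) disproves Theorem 1 of Gu et al. Theorem 3 shows that substituting the LL update of STABLE cannot yield $K^{-1/2}$, or even $K^{-2/5}$. Their claimed iteration count $\widetilde O(n^{5/4}\epsilon^{-5/2})$ is replaced by the following.

**Corollary 1.** *For $n\ge2$ and small $\epsilon$, optimally tuned MORBiT needs $\Theta(n\epsilon^{-5/2}+n^2\sigma^2\epsilon^{-7/2})$ iterations to guarantee $P,Y,D\le\epsilon$.*

**Proof Sketch of Theorem 1.** We ask what the learning rates must satisfy if all errors are at most $\epsilon$ on all instances. Each variable first imposes its own constraints.

**Lemma 1.** *Let $\epsilon$ be smaller than a suitable constant.*

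*(a) If $P\le\epsilon$ on all instances, then $\alpha<1/2$, $\alpha K\gtrsim1/\epsilon$ and $\alpha\sigma^2\lesssim\epsilon$.*

*(b) If $n\ge2$ and $D\le\epsilon$ on all instances, then $\gamma K\gtrsim1/\epsilon$.*

*(c) Under the hypothesis of (b), also $\beta<1/2$ and $\beta\sigma^2\lesssim\epsilon$.*

*(d) If $Y\le\epsilon$ on all instances, then $\beta<1/2$ and $n\beta\sigma^2\lesssim\epsilon$.*

Now let $n\ge2$. When the objectives form two groups of copies, the effective learning rate of the weights is
$$\Gamma=\gamma\lfloor n/2\rfloor\lceil n/2\rceil/n\in[2n\gamma/9,\ n\gamma/4].$$
Weights that move faster than $x$ oscillate.

**Lemma 2.** *If $\alpha<1/2$, $\alpha K\ge10$ and $\Gamma\ge\alpha$, then some noise-free instance has $P\ge c$.*

Weights that move more slowly can keep $x$ in perpetual motion.

**Lemma 3 (Travelling wave).** *Let $\Gamma\le\alpha<1/2$ and $\beta<1/2$, and put*
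$$p=\sqrt{\frac{\sin\Gamma}{32\alpha}},\qquad b=\min\{1,\alpha p/\beta\}.$$
*There are noise-free instances $W_0$ and $W_1$ on both of which $P\ge p^2/(4\rho^2)$ and $Y\ge b^2$. Moreover,*
$$D\ge\frac b{12}-\frac1{2\Gamma K}\quad\text{on }W_1,\qquad D^+\ge c-\frac C{\Gamma K}\quad\text{on }W_0.$$
*In $W_0$, the functions $f_i$ do not depend on $y_i$.*

Stationarity forces the slope $p$ to be $O(\sqrt\epsilon)$. The bound on $D$ forces the speed $\alpha p$ to be $O(\beta\epsilon)$. The product of slope and speed is of order $n\gamma$ for every $\alpha$. Hence $n\gamma\lesssim\beta\epsilon^{3/2}$, and Lemma 1 gives the lower bound.

For the upper bound, we show that $x$ moves only $O(\sqrt\epsilon)$ during a typical window of $1/\alpha$ iterations, even when projections are active. We then write the error in the reported values as an expected LL increment and sum it over such windows. The lag contributes $O(\alpha\sqrt\epsilon/\beta)$ to $D$, matching Lemma 3.

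## 4 The Travelling-Wave Instance

This section proves Lemma 3.

**Two groups of objectives.** Let $I=\{1,\dots,\lfloor n/2\rfloor\}$ and $w=|I|/n\in[1/3,1/2]$. Define
$$t_i=\mathbf 1\{i\in I\}-w,\qquad u^k=\sum_it_i\lambda_i^k.$$
Then $u^1=0$ and $\gamma\|t\|^2=\Gamma$. Suppose the reported values have the form $h^k_{\lambda,i}=A_k+t_iB_k$. Adding a constant vector does not affect projection onto $\Delta_n$. By uniqueness of the projection, the weights stay constant on each group. Therefore
$$u^{k+1}=\mathrm{proj}_{[-w,\,1-w]}(u^k+\Gamma B_k).\tag{2}$$

**Construction.** Set
$$s=\alpha p,\qquad \omega=\frac\Gamma s,\qquad A=\frac{\sin(\Gamma/2)}{2\Gamma},\qquad \kappa=\frac{\beta b}s,\qquad \delta=\sin((1-\beta)b),$$
$$\phi(x)=A\cos(\omega x+\Gamma/2),\qquad \psi(x)=-\frac A{16}\sin(2\omega x+\Gamma/2).$$
For $\chi\in\{0,1\}$, the instance $W_\chi$ has $\mathcal X=\mathbb R$, initial point $x^1=y_i^1=0$, exact oracles, and
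$$g_i(x,y)=\tfrac12(y-\kappa x-b)^2,$$
$$f_i(x,y)=\psi(x)+t_i\Big[\phi(x)+\chi\big(\delta+\sin(y-\kappa x-b)\big)\Big].$$

We have $1/5\le A\le1/4$, $\kappa\le1$, $b\le1$ and $\omega^2=32\Gamma^2/(\alpha\sin\Gamma)<36$. Thus $f_i$ and its first two derivatives are bounded by $20$. All assumptions hold with constants independent of the learning rates.

Since $\overline\nabla f_i=\partial_xf_i+\kappa\,\partial_yf_i$, we get
$$\ell_i=\psi+t_i(\phi+\chi\delta),\qquad \overline\nabla f_i(x,y)=\ell_i'(x)\quad\text{for every }y.$$
In particular, the algorithm receives exact hypergradients.

**The trajectory.** The product-to-sum formulas give
$$\tfrac14\sin(\omega x)+\Gamma\phi(x)=\tfrac14\sin(\omega x+\Gamma),\tag{3}$$
$$\psi'(x)+\tfrac14\sin(\omega x)\,\phi'(x)=-\frac{A\omega}8\cos(\Gamma/2)=-p.\tag{4}$$
We claim that for all $k\ge1$,
$$x^k=(k-1)s,\qquad y_i^k=\kappa x^k,\qquad u^k=\tfrac14\sin(\omega x^k).\tag{5}$$
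This holds at $k=1$. Assume it holds at $k$.

1. By (4), $h_x^k=-p$, so $x^{k+1}=x^k+s$.
2. The LL gradient is $-b$, so $y_i^{k+1}=\kappa x^k+\beta b=\kappa x^{k+1}$.
3. Consequently $\sin(y_i^{k+1}-\kappa x^k-b)=-\delta$, and the reported values are $\psi(x^k)+t_i\phi(x^k)$. Equations (2) and (3), with $\omega s=\Gamma$, give the formula for $u^{k+1}$.

This proves (5). The lag hides the offset $\delta$ from the algorithm at every iteration.

**The errors.** The optimality condition for $\hat x$ and the smoothness of $F$ give $|\partial_xF(x,\lambda)|\le2\rho|\hat x-x|$. Hence $P\ge p^2/(4\rho^2)$. Also $y_i^\star(x^k)-y_i^{k-1}\ge b$, so $Y\ge b^2$.

On $W_1$, take $i\in I$. Then
$$\ell_i(x^k)-F(x^k,\lambda^k)=(t_i-u^k)\Big(\frac{u^{k+1}-u^k}\Gamma+\delta\Big).$$
Here $1/4\le t_i-u^k\le1$ and $\delta\ge b/3$. Furthermore,
$$2(t_i-u^k)(u^{k+1}-u^k)\ge(t_i-u^k)^2-(t_i-u^{k+1})^2.$$
Averaging over $k$ gives $D\ge b/12-1/(2\Gamma K)$.

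On $W_0$, the coefficient $t_i-u^k$ is at least $1/4$ on $I$ and at most $-1/12$ elsewhere. Thus $\max_i\ell_i(x^k)-F(x^k,\lambda^k)\ge|\phi(x^k)|/12$, and
$$D^+\ge\frac A{12K}\sum_{k=1}^K\cos^2\big((k-\tfrac12)\Gamma\big)\ge\frac A{24}\Big(1-\frac1{K\sin\Gamma}\Big).\qquad\blacksquare$$

## 5 Concluding Remarks

An LL error enters the stationarity bound through its square, but it enters the comparison between objectives linearly. This is why plain LL stochastic gradient descent preserves the exponent $1/2$ for one objective, yet lowers $1/3$ to $2/7$ for two.

Our lower bounds concern the stated updates with constant learning rates. They are not oracle lower bounds for (1). The hard instances depend on the learning rates, and the wave uses an unbounded domain, as the assumptions of Gu et al. permit. We have not determined the rates for time-varying schedules, regularized weights, or domains of fixed diameter and dimension.

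## A Convergence Analysis

### A.1 Assumptions

Fix $L\ge20$. The set $\mathcal X$ is closed and convex, $x^1\in\mathcal X$, and $\|y_i^1-y_i^\star(x^1)\|\le L$. All dimensions are arbitrary.

**Assumption 1 (UL functions).** The gradient $\nabla f_i$ is $L$-Lipschitz in $(x,y)$. Each of $\|\nabla_yf_i\|$, $|\ell_i|$ and $\|\nabla\ell_i\|$ is at most $L$.

**Assumption 2 (LL functions).** The function $g_i$ is $C^2$. The eigenvalues of $\nabla^2_{yy}g_i$ lie in $[1,L]$, and $\|\nabla^2_{xy}g_i\|\le L$. Both matrices are $L$-Lipschitz in $(x,y)$.

**Assumption 3 (Oracles).** Conditionally on everything preceding the query:

- LL gradient estimates are unbiased, with variance at most $\sigma^2(1+\|\nabla_yg_i\|^2)$.
- Each value estimate is unbiased, with variance at most $\sigma^2$.
- The estimate $h_x^k$ has variance at most $\sigma^2$ and squared bias at most $\alpha\sigma^2$.

Apart from normalization, these add two conditions to those listed by Gu et al.: Lipschitz continuity of $\nabla_xf_i$ in $x$, and a moment bound on the values. Their proof uses smoothness of $\ell_i$ and such a bound.

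These assumptions imply that $y_i^\star$ is $L$-Lipschitz. They also give a constant $L_1\ge L$, depending only on $L$, such that $\nabla\ell_i$ is $L_1$-Lipschitz and
$$\|\overline\nabla f_i(x,y)-\nabla\ell_i(x)\|\le L_1\|y-y_i^\star(x)\|$$
(Ghadimi and Wang, 2018, Lemma 2.2). We fix $\rho\ge2L_1$.

### A.2 Main Upper Bound and Tuning

**Theorem 4.** *There is a constant $c_0>0$ with the following property. Suppose*
$$\beta\le c_0,\qquad n\beta\sigma^2\le c_0,\qquad \alpha\le c_0\beta,\qquad n\gamma\le\alpha,$$
*and put*
$$Q=\frac1{\alpha K}+n\beta\sigma^2+\frac{n\gamma}\alpha.$$
*Then $P,Y,D\le C$, and*
$$P+Y\le CQ,\qquad D\le\frac1{\gamma K}+CQ+C\frac\alpha\beta\sqrt Q.$$
*For the extrapolated variant, the same bounds hold without the last term.*

To deduce the upper bounds in Theorems 1 and 3, let $\epsilon$ be the asserted rate, truncated at $1$. Choose
$$\beta=c_0\min\Big\{1,\frac\epsilon{n\sigma^2}\Big\},\qquad \gamma=\frac{\alpha\epsilon}n,$$
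with $\beta=c_0$ if $\sigma=0$. For MORBiT with $n\ge2$, take $\alpha=c_0\beta\sqrt\epsilon$. In the other cases, take $\alpha=c_0\beta$.

If $\epsilon=1$, the constant bound suffices. If $\epsilon<1$ and $n\ge2$, substitution gives $1/(\gamma K)\le\epsilon/c_0^2$ and $Q\lesssim\epsilon$, so all errors are $O(\epsilon)$. If $\epsilon<1$ and $n=1$, then $D=0$ and $1/(\alpha K)\le\epsilon/c_0^2$, with the same conclusion.

### A.3 Proof Plan and Notation

Lemma 4 bounds the LL error by the recent displacement of $x$. Lemma 5 bounds that displacement by the LL error and combines the two estimates. Lemmas 6 and 7 then treat $P$ and $D$. We take $c_0\le1/(2\rho)$, and the constants $C$ below do not depend on $c_0$.

Let $\mathbb E_k$ denote expectation given the history before iteration $k$. Write
$$\operatorname{av}Z_k=\frac1K\sum_{k=1}^K\mathbb EZ_k,\qquad e_k=\max_i\|y_i^k-y_i^\star(x^k)\|,\qquad m=\lceil1/\alpha\rceil.$$
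For the extrapolated variant, the maximum defining $e_k$ also includes the errors of the $z_i^k$. Decompose
$$h_x^k=\nabla_xF(x^k,\lambda^k)+d_k+\xi_k,$$
where $\xi_k$ is $h_x^k$ minus its conditional mean after the LL step.

### A.4 Lower-Level Tracking

**Lemma 4.** *For every $k$, we have $\mathbb Ee_k^2\le(L+1)^2$ and*
$$\mathbb E\|x^{k+1}-x^k\|^2\le C\alpha^2,\qquad \mathbb E\|h_\lambda^k\|^2\le Cn,\qquad \mathbb E\|\lambda^{k+1}-\lambda^k\|_1^2\le C(n\gamma)^2,\tag{6}$$
$$\mathbb E\|d_k\|^2\le C(\mathbb Ee_k^2+n\beta\sigma^2).\tag{7}$$
*Moreover, with $\pi_j=2\beta(1-\beta)^{j-1}$,*
$$e_k\le L(1-\beta)^{k-1}+L\sum_{j\ge1}\pi_j\|x^k-x^{k-j}\|+N_k,\qquad \mathbb EN_k^2\le Cn\beta\sigma^2.\tag{8}$$

*Proof.* The map $y\mapsto y-\beta\nabla_yg_i(x,y)$ is a $(1-\beta)$-contraction. Suppose $\mathbb Ee_k^2\le(L+1)^2$. Then each LL noise at step $k$ has second moment at most $C\sigma^2$, so
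$$\mathbb E\max_i\|y_i^{k+1}-y_i^\star(x^k)\|^2\le2\mathbb Ee_k^2+Cn\beta^2\sigma^2.$$
This gives (7). Together with the bounds on $\ell_i$, $\nabla\ell_i$ and $\nabla_yf_i$, it also gives (6). For the last part of (6), use $\|\lambda^{k+1}-\lambda^k\|_1\le\sqrt n\,\gamma\|h_\lambda^k\|$.

We now argue by induction, assuming the bound on $\mathbb Ee_j^2$ for $j<k$. Define
$$\tilde y_i^1=y_i^1,\qquad \tilde y_i^{j+1}=\tilde y_i^j-\beta\nabla_yg_i(x^j,\tilde y_i^j).$$
Contraction and unbiasedness give, for $j<k$,
$$\mathbb E\|y_i^{j+1}-\tilde y_i^{j+1}\|^2\le(1-\beta)^2\,\mathbb E\|y_i^j-\tilde y_i^j\|^2+C\beta^2\sigma^2.$$
Hence $\mathbb E\max_i\|y_i^k-\tilde y_i^k\|^2\le Cn\beta\sigma^2$. On every sample path,
$$\|\tilde y_i^{j+1}-y_i^\star(x^k)\|\le(1-\beta)\|\tilde y_i^j-y_i^\star(x^k)\|+\beta L\|x^j-x^k\|.$$
Iterate this from $\|\tilde y_i^1-y_i^\star(x^k)\|\le L+L\|x^1-x^k\|$ to obtain (8). The terms $j\ge k$ in (8) account for $x^1-x^k$. The same argument applies to $z_i$ with $2\beta$, and $\pi_j$ dominates the coefficients of both sequences.

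By (6), (8) and Minkowski's inequality,
$$(\mathbb Ee_k^2)^{1/2}\le L+C\alpha/\beta+C\sqrt{n\beta\sigma^2}.$$
This is at most $L+1$ for small $c_0$, completing the induction. ∎

In particular $Y\le C$. The bounds $P\le(2L/\rho)^2$ and $D\le2L$ follow from Assumption 1.

### A.5 Displacement over a Window

**Lemma 5.** *Let $V_j=\operatorname{av}\|x^k-x^{k-j}\|^2$. Then $\operatorname{av}e_k^2\le CQ$, $Y\le CQ$, and $V_j\le CQ$ for $j\le m$.*

*Proof.* Put $S=Q+\operatorname{av}e_k^2$. Abbreviate $x=x^k$, $x^+=x^{k+1}$, $x'=x^{k-j}$ and $F=F(\cdot,\lambda^k)$. The projection inequality gives
$$\|x^+-x'\|^2\le\|x-x'\|^2-\|x^+-x\|^2+2\alpha\langle h_x^k,x'-x^+\rangle.$$
Smoothness and Young's inequality give
$$\langle\nabla F(x),x'-x^+\rangle\le F(x')-F(x^+)+\tfrac{L_1}2\|x'-x\|^2+\tfrac{L_1}2\|x^+-x\|^2,$$
$$2\alpha\langle d_k+\xi_k,x-x^+\rangle\le2\alpha^2\|d_k+\xi_k\|^2+\tfrac12\|x^+-x\|^2,$$
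$$2\alpha\langle d_k,x'-x\rangle\le\alpha\|d_k\|^2+\alpha\|x'-x\|^2.$$
The remaining term $\langle\xi_k,x'-x\rangle$ has mean zero. Using $\alpha L_1\le1/2$, $\alpha\sigma^2\le Q$ and (7), we obtain
$$\mathbb E\|x^+-x'\|^2\le(1+C\alpha)\mathbb E\|x-x'\|^2+2\alpha\mathbb E[F(x')-F(x^+)]+C\alpha(\mathbb Ee_k^2+Q).\tag{9}$$

Let $F_k=F(x^k,\lambda^k)$. By (6) and $|\ell_i|\le L$,
$$\mathbb E[F(x')-F(x^+)]\le\mathbb E[F_{k-j}-F_{k+1}]+C(j+1)n\gamma.$$
Telescoping gives $\sum_{k=1}^{K-1}(F_{k-j}-F_{k+1})\le2L(j+1)$. Sum (9) over $1\le k<K$ and use $1/K+n\gamma\le\alpha Q$:
$$V_{j+1}\le(1+C\alpha)V_j+C\alpha S+C\alpha^2(j+1)Q.$$
Since $V_0=0$ and $\alpha m\le2$, it follows that $V_j\le C\alpha jS$ for $j\le m$.

Minkowski's inequality and our convention on small indices give $\sqrt{V_{j+j'}}\le\sqrt{V_j}+\sqrt{V_{j'}}$. Therefore $V_j\le C(\alpha j+\alpha^2j^2)S$ for every $j$. Square (8), apply Cauchy–Schwarz with $\sum_j\pi_j=2$, and average:
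$$\operatorname{av}e_k^2\le\frac C{\beta K}+C\sum_j\pi_jV_j+Cn\beta\sigma^2\le CQ+C\frac\alpha\beta S.$$
For small $c_0$, the last term is at most $S/2$. Hence $S\le CQ$. Finally,
$$Y\le2\operatorname{av}e_k^2+2L^2/K+2L^2V_1\le CQ.\qquad\blacksquare$$

### A.6 Stationarity

**Lemma 6.** $P\le CQ$.

*Proof.* We use the Moreau-envelope argument of Davis and Drusvyatskiy (2018), allowing for the changing weights. Put $\hat x=\hat x(x^k,\lambda^k)$ and $r_k=\|\hat x-x^k\|$. Optimality gives
$$\hat x=\mathrm{proj}_{\mathcal X}\big(\hat x-\alpha\nabla_xF(\hat x,\lambda^k)-\alpha\rho(\hat x-x^k)\big).$$
By nonexpansiveness, $\|x^{k+1}-\hat x\|$ is at most the norm of
$$(1-\alpha\rho)(x^k-\hat x)-\alpha\big[\nabla_xF(x^k,\lambda^k)-\nabla_xF(\hat x,\lambda^k)\big]-\alpha d_k-\alpha\xi_k.$$
Since $\rho-L_1\ge1$, the sum of the first three terms has norm at most $(1-\alpha)r_k+\alpha\|d_k\|$. Thus
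$$\mathbb E\|x^{k+1}-\hat x\|^2\le(1-\alpha)\mathbb Er_k^2+\alpha\mathbb E\|d_k\|^2+\alpha^2\sigma^2.$$

Let $M_k=\min_{x\in\mathcal X}\{F(x,\lambda^k)+\frac\rho2\|x-x^k\|^2\}$, so that $|M_k|\le L$. Use $\hat x$ as a candidate in the definition of $M_{k+1}$. With (6) and (7), this gives
$$\mathbb EM_{k+1}\le\mathbb EM_k-\frac{\rho\alpha}2\mathbb Er_k^2+C\alpha(\mathbb Ee_k^2+Q)+Cn\gamma.$$
Sum over $k$, divide by $\rho\alpha K/2$, and apply Lemma 5. ∎

### A.7 The Weights

**Lemma 7.** *The bounds on $D$ in Theorem 4 hold.*

*Proof.* Fix $\lambda\in\Delta_n$. Expanding $\|\lambda^{k+1}-\lambda\|^2$ as in Zinkevich (2003), and using (6), gives
$$\operatorname{av}\langle h_\lambda^k,\lambda-\lambda^k\rangle\le\frac1{\gamma K}+Cn\gamma.$$
Since $n\gamma\le Q$, it remains to bound, uniformly in $\lambda$, the absolute value of
$$B=\operatorname{av}\sum_i(\lambda_i-\lambda_i^k)B_i^k,\qquad B_i^k=\mathbb E_kh_{\lambda,i}^k-\ell_i(x^k).$$

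*Step 1: The value error is an expected increment.* Let $H_i(x)$ and $G_i(x)$ denote $\nabla^2_{yy}g_i$ and $\nabla_yf_i$ at $(x,y_i^\star(x))$. With $\Delta y=y-y_i^\star(x)$, Taylor's theorem gives
$$f_i(x,y)-\ell_i(x)=\langle G_i,\Delta y\rangle+O(\|\Delta y\|^2),\qquad \Delta y=H_i^{-1}\nabla_yg_i(x,y)+O(\|\Delta y\|^2).$$
Define

- for MORBiT, $\nu_i=H_i^{-1}G_i-\beta G_i$ and $\zeta_i^k=-y_i^k$;
- for the extrapolated variant, $\nu_i=H_i^{-1}G_i$ and $\zeta_i^k=y_i^k-z_i^k$.

We have $\mathbb E_k[y_i^{k+1}-y_i^k]=-\beta\nabla_yg_i(x^k,y_i^k)$, and the analogous identity holds for $z_i$ with $2\beta$. In both cases, therefore,
$$B_i^k=\frac1\beta\big\langle\nu_i(x^k),\mathbb E_k[\zeta_i^{k+1}-\zeta_i^k]\big\rangle+O(e_k^2+\beta^2\sigma^2),\qquad \|\mathbb E_k[\zeta_i^{k+1}-\zeta_i^k]\|\le C\beta e_k.\tag{10}$$
The maps $\nu_i$ are bounded by $C$ and are $C$-Lipschitz.

*Step 2: Average the coefficients over the past.* Put
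$$a_i^k=(\lambda_i-\lambda_i^k)\nu_i(x^k),\qquad \bar a^k=\frac1m\sum_{j=0}^{m-1}a^{k-j}.$$
Use the dual norms $|a|_1=\sum_i\|a_i\|$ and $|\zeta|_\infty=\max_i\|\zeta_i\|$. Then $|a^k|_1\le C$. Lemma 5, (6) and $n\gamma\le\alpha$ give
$$\operatorname{av}|a^k-a^{k-j}|_1^2\le CV_j+C(jn\gamma)^2\le CQ\qquad(j\le m).\tag{11}$$
By (10), (11) and Cauchy–Schwarz, replacing $a^k$ by $\bar a^k$ in the resulting expression for $B$ costs $O(Q)$. Since $\bar a^k$ is determined before iteration $k$,
$$|B|\le CQ+\frac{|\mathbb ET|}{\beta K},\qquad T=\sum_{k=1}^K\langle\bar a^k,\zeta^{k+1}-\zeta^k\rangle.\tag{12}$$

*Step 3: MORBiT.* Exchange the order of summation:
$$T=\frac1m\sum_{j=2-m}^K\big\langle a^j,\ \zeta^{\min\{j+m,K+1\}}-\zeta^{\max\{j,1\}}\big\rangle.$$
For any two indices, $|y^k-y^j|_\infty\le e_k+e_j+L\|x^k-x^j\|$. By Lemma 5, the inner products with $1\le j\le K-m$ have total expected absolute value at most $CK\sqrt Q$. There are at most $2m$ others, and Lemma 4 bounds each by $C$ in expectation. Thus $|\mathbb ET|\le C\alpha K\sqrt Q+C$, and (12) gives
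$$|B|\le CQ+C\frac\alpha\beta\sqrt Q.$$

*Step 4: The extrapolated variant.* Here $\zeta^1=0$ and $|\zeta^k|_\infty\le2e_k$. Summation by parts gives
$$T=\langle\bar a^K,\zeta^{K+1}\rangle-\frac1m\sum_{k=2}^K\langle a^k-a^{k-m},\zeta^k\rangle.$$
By (11) and Lemmas 4 and 5, $|\mathbb ET|\le C+C\alpha KQ$. Hence $|B|\le CQ$. ∎

Lemmas 4–7 prove Theorem 4.

## B Lower Bounds

All variables $x$ and $y_i$ in this appendix are scalar. Unless specified otherwise, $\mathcal X=\mathbb R$, $f_i=0$, $g_i=y^2/2$, the initial iterates are zero, and the oracles are exact.

### B.1 Proof of Lemma 1

**(a)** Take $\mathcal X=[-1,1]$ and $x^1=1$. If $\alpha\ge1/2$, the choice $f_i=2x^2$ gives $|x^k|=1$ for all $k$, so $P\ge c$.

If $\alpha<1/2$, take $f_i=x^2/2$ and add independent symmetric noise $\pm\sigma$ to $h_x^k$. The projection is inactive, and
$$\mathbb E(x^k)^2=\theta_k+(1-\theta_k)\frac{\alpha\sigma^2}{2-\alpha},\qquad \theta_k=(1-\alpha)^{2(k-1)}.$$
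Since $|\hat x-x|=|x|/(1+\rho)$, we get $P\gtrsim\min\{1,1/(\alpha K)\}+\alpha\sigma^2$.

**(b)** Take $f_1=1$. Then $\lambda_1^k\le1/2+(k-1)\gamma$, so
$$D=\frac1K\sum_k(1-\lambda_1^k)\ge\frac14\min\Big\{1,\frac1{4\gamma K}\Big\}.$$

**(c)** Let $\vartheta(y)=\sin^2\big(\frac\pi2\min\{|y|,1\}\big)$. For $r\in[0,1]$, take $f_1=\vartheta(r)-\vartheta(y)$ and $y_1^1=r$.

If $\beta\ge1/2$, choose $r=1$ and $g_1=2y^2$. Then $|y_1^k|\ge1$ for all $k$.

If $\beta<1/2$, choose $r=\sigma\sqrt{\beta/2}$. At $y=\pm r$, let the first LL oracle return $2y/\beta$ with probability $\beta/2$, and zero otherwise. It is unbiased with second moment $\sigma^2$, and it keeps $|y_1^k|=r$.

In both cases every reported value is zero, so the weights stay uniform. Hence $D=(1-1/n)\vartheta(r)\ge r^2/2$, which proves both claims.

**(d)** First take $y_i^1=1$. The choice $g_i=2y^2$ gives $Y\ge1$ if $\beta\ge1/2$. The choice $g_i=y^2/2$ then forces $\beta K\gtrsim1/\epsilon$. Thus $K\ge4J$, where $J=\lceil1/\beta\rceil$.

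Now start at zero with $g_i=y^2/2$. Add independent noise to the LL gradients, equal to each of $\pm\sigma\sqrt{n/\beta}$ with probability $\beta/(2n)$, and zero otherwise. We may assume $\sigma>0$.

For $k>J$, with probability at least $1-1/e$, some objective receives nonzero noise during iterations $k-J,\dots,k-1$. That noise enters $y_i^k$ with a coefficient of magnitude at least $\beta(1-\beta)^{J-1}\ge\beta/4$. Conditionally on the positions of the nonzero noises, their signs are independent and symmetric. Therefore
$$\mathbb E\max_i|y_i^k|^2\ge(1-1/e)\,n\beta\sigma^2/16.$$
Since $\tau-1>J$ with probability at least $1/2$, we obtain $Y\gtrsim n\beta\sigma^2$. ∎

### B.2 Proof of Lemma 2

Take $\mathcal X=[-4,4]$ and $f_i=(t_i-1/4)x$, with $t_i$ as in Section 4. Put
$$v_k=u^k-1/4,\qquad q_k=x^k\sqrt{\Gamma/\alpha},\qquad \eta=\sqrt{\alpha\Gamma}.$$
As long as the projection onto $\mathcal X$ is inactive, (2) gives
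$$v_{k+1}=\mathrm{proj}_{\mathcal J}(v_k+\eta q_k),\qquad q_{k+1}=q_k-\eta v_k,$$
for an interval $\mathcal J$ with $[-1/4,1/4]\subseteq\mathcal J\subseteq[-1,1]$.

*The projection onto $\mathcal X$ is inactive.* When $q$ enters $[1,\infty)$, its value is at most $1+\eta$. While it remains there, $v$ becomes nonnegative within $\lceil1/\eta\rceil$ steps, after which $q$ cannot increase. Thus $q_k\le2+2\eta$, and the same argument applies to $-q_k$. It follows that $|x^k|\le2\sqrt{\alpha/\Gamma}+2\alpha\le3$. In particular, $|\hat x(x^k,\lambda^k)-x^k|=|v_k|/\rho$.

*The iterates avoid the origin.* Initially $v_1^2+q_1^2=1/16$. A step without clipping multiplies this quantity by $1+\eta^2$, and a clipped step ends with $|v|\ge1/4$. Hence $v_k^2+q_k^2\ge1/16$ for all $k$.

*Counting iterations.* Call $k$ *small* if $|v_k|<1/8$. At a small index, $|q_k|>1/5$. If $\eta\ge5/4$, no two consecutive indices are small, and the lemma follows.

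Suppose $\eta<5/4$, and consider a maximal run of small indices. There $q$ changes by less than $1/6$ per step, so it keeps its sign, say positive. Then $v$ increases by more than $\eta/5$ per step. The run therefore has length at most $1+5/(4\eta)\le5/(2\eta)$.

At the next index, $v\ge1/8$ and $q>1/30$. The variable $v$ cannot decrease while $q\ge0$, and $q$ decreases by at most $\eta$ per step. So the run is followed by at least $1/(30\eta)$ indices that are not small.

Thus every run in $[K]$ except the last is followed, within $[K]$, by at least $1/75$ as many indices that are not small. The last run has length at most $K/4$, because $\eta K\ge\alpha K\ge10$. At least $3K/304$ indices are therefore not small, and $P\ge c$. ∎

### B.3 Proofs of Theorems 1–3

The upper bounds were proved in Appendix A.2. For the lower bounds, fix the learning rates and suppose the relevant errors are at most $\epsilon$ on all instances. We may assume that $\epsilon$ is smaller than a suitable constant.

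**Theorem 1.** Lemma 1(a) gives $K\gtrsim1/\epsilon+\sigma^2/\epsilon^2$, which settles $n=1$.

Let $n\ge2$, and assume only that $P,D\le\epsilon$. Lemmas 1(a–c) and 2 give
$$\Gamma<\alpha<1/2,\qquad \beta<1/2,\qquad 1/(\Gamma K)\lesssim\epsilon.$$
On $W_1$, Lemma 3 then gives $p\lesssim\sqrt\epsilon$ and $b\lesssim\epsilon$. In particular $b<1$, so $\alpha p=\beta b$. Therefore
$$n\gamma\asymp\alpha p^2=\beta bp\lesssim\beta\epsilon^{3/2},\qquad K\gtrsim\frac1{\gamma\epsilon}\gtrsim\frac n{\beta\epsilon^{5/2}}.$$
Lemma 1(c) yields $K\gtrsim n\epsilon^{-5/2}+n\sigma^2\epsilon^{-7/2}$. If also $Y\le\epsilon$, Lemma 1(d) improves the second term to $n^2\sigma^2\epsilon^{-7/2}$. Solving for $\epsilon$ proves both lower bounds.

**Theorem 2.** For large $K$, the published tuning has $\alpha,\beta<1/2$, $\alpha K\ge10$ and $\Gamma/\alpha\gtrsim1$. Lemma 2 gives $P\ge c$ if $\Gamma\ge\alpha$, and Lemma 3 does so otherwise. This proves (a).

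For (b), suppose $P,D^+\le\epsilon$ on all noise-free instances. Since $D\le D^+$, the preceding argument with $\sigma=0$ shows that Lemma 3 applies and that $1/(\Gamma K)\lesssim\epsilon$. On $W_0$ we obtain $\epsilon\ge c-C\epsilon$, which is impossible for small $\epsilon$.

**Theorem 3.** In Lemma 1(a, b, d), Lemma 2 and $W_0$, the functions $f_i$ do not depend on $y_i$. The iterates $(x^k,\lambda^k)$ on these instances are therefore the same under every LL rule and under extrapolation.

For an arbitrary LL rule, use $\beta=1/4$ in the definition of $W_0$. The assumptions $P,D\le\epsilon$ give $\Gamma<\alpha$ and $n\gamma\asymp\alpha p^2\lesssim\alpha\epsilon$. By Lemma 1(a, b),
$$K\gtrsim\frac n{\alpha\epsilon^2}\gtrsim n\epsilon^{-2}+n\sigma^2\epsilon^{-3}.$$

For the extrapolated variant, $y^k$ is also unchanged on these instances. If $Y\le\epsilon$ as well, then Lemma 1(d) applies, and $W_0$, built with the algorithm's $\beta$, gives $b^2\le\epsilon$. Hence $n\gamma\asymp\beta bp\lesssim\beta\epsilon$, and
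$$K\gtrsim\frac n{\beta\epsilon^2}\gtrsim n\epsilon^{-2}+n^2\sigma^2\epsilon^{-3}.\qquad\blacksquare$$
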